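# Oracle Sparse PCA at the Local Sparsity Level

Claude

*Autonomous unpublished manuscript*

**Abstract—** We estimate an $r$-dimensional principal subspace whose projection matrix has $s$ non-zero rows and at most $k\le s$ non-zero entries per row. Zhong and Zhao obtained the Frobenius rate $s/\sqrt n$ when all non-zero entries exceed a multiple of $\sqrt{\log d/n}$. We give a polynomial-time estimator with rate at most $\sqrt{rk/n}$ for general sub-Gaussian covariances. It needs $n\gtrsim k^2\log d$ samples regardless of $r$ and $s$, both of which may exceed $n$, and it is told neither $k$ nor $s$. The signal threshold in each row is lowered by the square root of that row's leverage score. Lower bounds show that the rate and the threshold are minimax optimal up to constants. Without any signal condition, the same estimator attains the minimax rate $\sqrt{rk\log d/n}$. For block-structured supports, its iterates converge to the oracle estimator itself.

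**Index Terms—** Principal subspace, sparse projection matrix, oracle rate, leverage score, multistage convex optimization.

## I. Introduction

Principal component analysis (PCA) summarizes a centered random vector $x\in\mathbb R^d$ by the span of the $r$ leading eigenvectors of its covariance $\Sigma$. When $d$ is large relative to the sample size $n$, the sample eigenvectors are inconsistent [1]. Sparse PCA restores consistency by assuming that the projection matrix $\Pi^*$ onto this span has only $s$ non-zero rows.

For this model, the minimax Frobenius rate is $\sqrt{s(r+\log d)/n}$, up to eigenvalue factors [2], [3]. The $\ell_1$-penalized Fantope relaxation [4] attains $s\sqrt{\log d/n}$, and it recovers the rows under a limited correlation condition [5]. The refinement in [6] reaches the minimax rate for fixed $r$, given $n\gtrsim s^2\log d$ and the order of $s$. Recently, [7] and [8] gave faster methods for finding or certifying one sparse direction. It is also shown in [7] that deflation can destroy sparsity, so such methods do not directly extend to subspaces.

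Two works remove the logarithm by non-convex penalization, and they are the closest to ours. Gu, Wang and Liu [9] state the rate $\sqrt{rs/n}$ when the non-zero entries of $\Pi^*$ are at least of order $\sqrt{\log d/n}+\sqrt{rs/n}$. Zhong and Zhao [10, Theorem 3] only need entries of order $\sqrt{\log d/n}$, and they prove the rate $s/\sqrt n$ for the output of a multistage algorithm. Both bounds grow with the total number $s$ of relevant variables. However, a subspace may involve every variable while each variable interacts with few others. Many components with disjoint supports [11] are the simplest example.

In this paper, we replace $s$ by the *local sparsity* $k$, the largest number of non-zero entries in a row of $\Pi^*$. With $n\gtrsim k^2\log d$ samples, we obtain the rate $\sqrt{rk/n}$ under the condition $|\Pi^*_{ij}|\gtrsim\sqrt{\Pi^*_{ii}\log d/n}$ on the support. Since $\sqrt{rk}\le\sqrt{rs}\le s$, this improves on [9] and [10]. When $k\ll s-r$, it is also faster than $\sqrt{r(s-r)/n}$, the minimax rate over all subspaces with a *known* row support. We prove matching lower bounds and an exact oracle property for block supports. The main device is a convex penalty on the linearization of $\Pi-\Pi^2$.

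Several ingredients come from earlier work. Reweighting and its contraction analysis follow [10], [12], [13], with the minimax concave penalty (MCP) of [14]. The curvature inequality and the splitting of the noise along the principal subspace appear in [2], [4]. Linearizing inside a convex penalty is the prox-linear idea [15]. Our proximal term is the exclusive lasso norm [16], and sparsifying between stages in an $\ell_1$ geometry is used in [17].

## II. Locally Sparse Principal Subspace Estimation

### A. Problem Setting

Let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ with $\lambda_r>\lambda_{r+1}>0$, and put
$$\delta:=\lambda_r-\lambda_{r+1},\qquad \sigma:=\sqrt{\lambda_1\lambda_{r+1}}\le\lambda_1 .$$
Given i.i.d. copies $x_1,\dots,x_n$ of $x$, let $S:=\frac1n\sum_l x_lx_l^\top$ and $W:=S-\Sigma$.

Let $\mathcal S^*$ be the support of $\Pi^*$, let $k_i$ count its elements in row $i$, and let $k:=\max_ik_i$. The leverage scores $\Pi^*_{ii}=\|\Pi^*_{i\cdot}\|_2^2$ lie in $[0,1]$ and sum to $r$. We measure a set $\mathcal E$ of entries by
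$$\nu(\mathcal E):=\sum_{(i,j)\in\mathcal E}\Pi^*_{ii},\qquad \nu^*:=\nu(\mathcal S^*)=\sum_ik_i\Pi^*_{ii}.$$
Thus $r\le\nu^*\le\min\{rk,|\mathcal S^*|\}\le s^2$.

No sparsity is imposed on $\Sigma$, and $\mathcal S^*$ need not split into blocks. For example, conjugating a coordinate projection of rank $d/2$ by two layers of disjoint plane rotations gives $k\le16$, while $s$ can equal $d$.

We write $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for entrywise norms, $\|\cdot\|_2$ for the operator norm, and $\|A\|_{1,2}^2:=\sum_i\|A_{i\cdot}\|_1^2$. The matrix $A_{\mathcal E}$ agrees with $A$ on $\mathcal E$ and vanishes elsewhere. For a projector $\Pi$, we write $\Pi_\perp:=I-\Pi$. Unless stated otherwise, constants depend only on $L$ in Assumption 1 below.

### B. A Linearized Idempotency Penalty

We optimize over the Fantope $\mathcal F:=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi=r\}$. For a pilot matrix $P$, not necessarily symmetric, define
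$$M_P(\Pi):=\Pi-P^\top\Pi-\Pi P+P^\top P=\Pi-\Pi^2+(\Pi-P)^\top(\Pi-P).\tag{1}$$
This map is affine in $\Pi$, so $\|M_P(\Pi)\|_1$ is convex. At $P=0$ it is the penalty of [4]. Its value at $\Pi^*$ is *quadratic* in $P-\Pi^*$, so its bias disappears as the pilot improves.

This penalty absorbs the noise blocks $\Pi^*W\Pi^*$ and $\Pi^*_\perp W\Pi^*_\perp$. In the remaining block $\Pi^*W\Pi^*_\perp$, the entries of row $i$ have size only $\sigma\sqrt{\Pi^*_{ii}\log d/n}$. The sparsity penalty can therefore be lowered to that level.

## III. Algorithm

### A. Leverage-Adaptive Regularization

Fix $\lambda\ge\mu>0$ and $\gamma>0$, and set
$$\tau:=\mu/\gamma,\qquad m:=\lfloor\gamma/(122\lambda)\rfloor .$$
Let $\mathcal T_m$ keep the $m$ entries of largest magnitude in each row and set the others to zero. Each stage solves the convex problem
$$\underset{\Pi\in\mathcal F}{\text{maximize}}\quad\langle S,\Pi\rangle-\|\Lambda\odot\Pi\|_1-\lambda\|M_P(\Pi)\|_1-2\lambda\|\Pi-P\|_{1,2}^2,\tag{2}$$
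where $\odot$ is the entrywise product.

> **Algorithm 1.** Set $\widetilde\Pi^0=0$. For $\ell=1,\dots,K$, with $Q=\widetilde\Pi^{\ell-1}$:
>
> 1. Set $P=\mathcal T_m(Q)$ and $\Lambda_{ij}=(\mu\|Q_{i\cdot}\|_2-\gamma|Q_{ij}|)_+$.
> 2. Find $\widetilde\Pi^\ell\in\mathcal F$ whose objective value in (2) is within $\varepsilon$ of the maximum.
>
> Output $\widetilde\Pi^K$.

The weight $\Lambda_{ij}$ is the derivative of an MCP whose level is proportional to the estimated norm of row $i$. Rounding the output to a nearest rank-$r$ projector at most doubles its error.

### B. A First-Order Method for Problem (2)

We replace each of the three penalties by its Moreau envelope, following the smoothing approach of [18], and run accelerated projected gradient ascent [19]. The proximal maps are soft-thresholding operations. For the squared $\ell_1$ norm, the threshold is found by sorting. Projection onto $\mathcal F$ takes one eigendecomposition [4], so an iteration costs $O(d^3)$ operations.

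## IV. Theoretical Results

### A. Computational Analysis

**Proposition 1.** *Each stage of Algorithm 1 can be completed in $\lceil43\lambda dr/\varepsilon\rceil$ iterations of this method.*

### B. Statistical Analysis

Our distributional assumption is that of [10].

**Assumption 1.** *For some $L>0$ and all $v\in\mathbb R^d$ and $z>0$, we have $\mathbb P(|\langle x,v\rangle|\ge z)\le2\exp(-Lz^2/v^\top\Sigma v)$.*

The next condition is used only to remove the logarithm from the rate.

**Assumption 2.** *For all $(i,j)\in\mathcal S^*$, we have $|\Pi^*_{ij}|\ge\tau\sqrt{\Pi^*_{ii}}$.*

We first state a deterministic contraction toward a general rank-$r$ projector $\Pi^\circ$. To such a projector we attach
$$a_i:=\sqrt{\Pi^\circ_{ii}},\qquad G:=\Pi^\circ S\Pi^\circ_\perp,\qquad\mathcal A:=\{(i,j):\Pi^\circ_{ij}\ne0,\ |\Pi^\circ_{ij}|\ge\tau a_i\},$$
$$R_{\rm weak}:=\sum_{(i,j)\notin\mathcal A}\tau a_i|\Pi^\circ_{ij}|,\qquad R_{\rm tail}:=\|\Pi^\circ-\mathcal T_m(\Pi^\circ)\|_{1,2}^2,$$
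and the map $N^\circ(A):=A-\Pi^\circ A-A\Pi^\circ$. We call $\Pi^\circ$ *admissible* if, for some $\zeta\in\mathbb R$ and some $H\succeq\frac\delta2I$,
$$|G_{ij}|\le\mu a_i/2\quad\text{for all }i,j,\qquad\|N^\circ(S-\zeta I)+H\|_{\max}\le\lambda.\tag{3}$$

**Lemma 2.** *If $\gamma\le\delta/8$, $m\ge1$ and $\Pi^\circ$ is admissible, then for every $\ell\ge1$,*
$$\|\widetilde\Pi^\ell-\Pi^\circ\|_F^2\le\underbrace{\frac{32}{\delta^2}\|G_{\mathcal A}\|_F^2}_{\text{oracle error}}+\underbrace{\frac54R_{\rm weak}+\frac{48\lambda}\delta R_{\rm tail}}_{\text{small entries}}+\frac{4\varepsilon}\delta+\frac12\|\widetilde\Pi^{\ell-1}-\Pi^\circ\|_F^2 .$$

Our main result takes $\Pi^\circ=\Pi^*$. Below, $C_0\ge1$ is a sufficiently large constant.

**Theorem 3.** *Let Assumption 1 hold. Take*
$$\lambda=C_0\lambda_1\sqrt{\tfrac{\log d}n},\quad\mu=C_0\sigma\sqrt{\tfrac{\log d}n},\quad\gamma=\tfrac\delta8,\quad\varepsilon\le\tfrac{\sigma^2r}{\delta n},\quad K\ge\log_2\tfrac{n\delta^2}{\sigma^2},$$
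*and suppose $m\ge1$. For each $t\in[1,n]$, with probability at least $1-2/d^2-e^{-t}$,*
$$\|\widetilde\Pi^K-\Pi^*\|_F^2\lesssim\frac{\sigma^2}{\delta^2}\,\frac{\nu(\mathcal A)+rt}n+R_{\rm weak}+\frac\lambda\delta R_{\rm tail}.\tag{4}$$
*If $k\le m$, that is, $n\ge(976C_0\lambda_1/\delta)^2k^2\log d$, then the following hold on the same event.*

*(a) Under Assumption 2,*
$$\|\widetilde\Pi^K-\Pi^*\|_F\lesssim\frac\sigma\delta\sqrt{\frac{\nu^*+rt}n}\le\frac{\sqrt{\lambda_1\lambda_{r+1}}}\delta\sqrt{\frac{r(k+t)}n}.$$

*(b) With no signal condition,*
$$\|\widetilde\Pi^K-\Pi^*\|_F\lesssim\frac\sigma\delta\sqrt{\frac{\nu^*\log d+rt}n}.$$

Inequality (4) assumes no exact sparsity. The tuning does not involve $k$ or $s$.

To compare with [10], suppose that all non-zero entries of $\Pi^*$ have magnitude at least $\theta$. Taking the trace gives $k\le s\le r/\theta$. Hence $\theta\ge122r\lambda/\gamma$ implies both $k\le m$ and Assumption 2. For fixed $r$, which is the convention in [10], our hypotheses therefore follow from theirs up to the value of a constant. Taking $t=s$ retains their confidence level and replaces $\lambda_1s$ by $\sigma\sqrt{rs}$. Proposition 6 below covers their hypotheses when $r$ grows.

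The next result shows that the rates and the signal threshold are sharp.

**Theorem 4.** *Let $x\sim\mathcal N(0,\lambda_{r+1}I+\delta\Pi^*)$, $k\ge2$ and $n\ge(\sigma/\delta)^2k\log d$. For every estimator $\widehat\Pi$, each class below contains a rank-$r$ projector $\Pi^*$ for which the stated bound holds with probability at least $1/9$.*

*(a) Fix disjoint sets $\mathcal B_1,\dots,\mathcal B_r$ with sizes in $[2,k]$. Among projectors with the known support $\bigcup_b\mathcal B_b\times\mathcal B_b$ and all non-zero entries at least $1/(4k)$,*
$$\|\widehat\Pi-\Pi^*\|_F^2\gtrsim\frac{\sigma^2\nu^*}{\delta^2n}.$$

*(b) Let $J:=\lfloor\frac{d-r}{r(k-1)}\rfloor\ge2$. Among projectors with local sparsity $k$ that satisfy Assumption 2 with $\tau$ replaced by $\frac\sigma\delta\sqrt{\frac{\log J}{8n}}$,*
$$\|\widehat\Pi-\Pi^*\|_F^2\gtrsim\frac{\sigma^2rk\log J}{\delta^2n}.$$

The class in (a) satisfies Assumption 2 whenever $k\le m$. On this class, even an estimator that knows $\mathcal S^*$ cannot beat Theorem 3(a). If $rk\le d^{1-\kappa}$ for a fixed $\kappa>0$, then $\log J\asymp\log d$. Part (b) then matches Theorem 3(b), and it shows that the threshold in Assumption 2 cannot be lowered by more than a constant factor. It parallels the column-sparse bound in [2, Theorem 3.5].

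For block supports, we recover the oracle estimator of [10],
$$\widehat\Pi_O:=\arg\max\{\langle S,\Pi\rangle:\Pi\in\mathcal F,\ \operatorname{supp}\Pi\subseteq\mathcal S^*\}.$$

**Theorem 5.** *Let Assumption 1 hold. Let $\mathcal S^*=\bigcup_b\mathcal B_b\times\mathcal B_b$ for any number of unknown disjoint sets, and let each block of $\Pi^*$ have rank at most $r_0$. Take $\gamma=\delta/8$ and $\lambda=\mu=C_1\sqrt{r_0}\,\frac{\lambda_1^2}\delta\sqrt{\frac{\log d}n}$ with $C_1$ sufficiently large. Suppose that $k\le m$ and that Assumption 2 holds with $4\tau$ in place of $\tau$. Then, with probability at least $1-2/d^2$, $\widehat\Pi_O$ is a rank-$r$ projector with support $\mathcal S^*$, and*
$$\|\widetilde\Pi^K-\widehat\Pi_O\|_F^2\le2^{-K}r+8\varepsilon/\delta\quad\text{for all }K.$$

When $r$ grows, the hypotheses of [10] can hold with $k>m$. We show that their own algorithm then also attains the rate $\sqrt{\nu^*/n}$. That algorithm starts at zero and maximizes $\langle S,\Pi\rangle-\|\Lambda\odot\Pi\|_1$ over $\mathcal F$ to accuracy $\varepsilon$, with $\Lambda_{ij}=p'(|Q_{ij}|)$ for the previous iterate $Q$. The function $p'$ is non-increasing with values in $[0,\lambda]$, satisfies $p'(c\lambda)\ge\lambda/2$, and vanishes on $[\alpha\lambda,\infty)$. The proof in [10] takes $c=(2+\sqrt2)/\delta$.

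**Proposition 6.** *Let Assumption 1 hold, and suppose $c\ge3/\delta$, $\lambda\ge C_0\lambda_1\sqrt{\log d/n}$ and $\min_{\mathcal S^*}|\Pi^*_{ij}|\ge(\alpha+c)\lambda$. There is an event $\Omega$ of probability at least $1-2/d^2$ such that the $K$-th iterate $\bar\Pi^K$ of that algorithm satisfies*
$$\mathbb E\big[\|\bar\Pi^K-\Pi^*\|_F^2\,\mathbf 1_\Omega\big]\lesssim\frac{\lambda_1^2\nu^*}{\delta^2n}+\frac\varepsilon\delta+\Big(\frac23\Big)^Kr .$$

## V. Comparison on Disjoint Components

Consider $r$ components with disjoint supports of size $k$, so that $s=\nu^*=rk$. Let $u_{\min}$ be the smallest magnitude of a non-zero loading. Table I omits constants and eigenvalue factors.

**TABLE I: Guarantees for disjoint components.**

| Result | Squared error | Requirement |
|---|---|---|
| [4] | $r^2k^2\log d/n$ | none |
| [9] | $r^2k/n$ | $u_{\min}\gtrsim((r^2k+\log d)/n)^{1/4}$ |
| [10] | $r^2k^2/n$ | $u_{\min}\gtrsim(\log d/n)^{1/4}$ |
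| Theorem 3(a) | $rk/n$ | $u_{\min}\gtrsim(\log d/n)^{1/2}$ and $n\gtrsim k^2\log d$ |
| Theorem 3(b) | $rk\log d/n$ | $n\gtrsim k^2\log d$ |

The proofs in [4] and [10] allow $s^2$ to be replaced by $|\mathcal S^*|=rk^2$, which still loses a factor $k$. Since $u_{\min}\le k^{-1/2}$, the conditions of [9] and [10] already force $n\gtrsim k^2\log d$ in this example.

## VI. Conclusion

We have shown that oracle-rate sparse PCA is possible in polynomial time with a sample size determined by the local sparsity of the projection matrix. Planted clique reductions [20], [21] indicate that the exponent $2$ in $k^2$ is unavoidable for efficient methods, already at $r=1$. Our optimality statements are minimax, and particular support patterns may admit faster rates. The method uses logarithmically many stages, compared with $\log\log d$ in [10], and as in that work its tuning depends on the eigenvalues.

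# Supplementary Material

## Appendix A: The Idempotency Residual

Let $\Pi^\circ$ be a rank-$r$ projector and let $\Pi\in\mathcal F$. Put $\Delta:=\Pi-\Pi^\circ$, $M:=M_{\Pi^\circ}(\Pi)$ and $h:=\operatorname{tr}M$. Expanding gives $N^\circ(A)=\Pi^\circ_\perp A\Pi^\circ_\perp-\Pi^\circ A\Pi^\circ$ and
$$M=N^\circ(\Delta)=\Pi^\circ_\perp\Pi\Pi^\circ_\perp+\Pi^\circ(I-\Pi)\Pi^\circ .$$
Hence $0\preceq M\preceq I$. By (1), $h\ge\|\Delta\|_F^2$. Splitting a symmetric matrix $A$ into its four blocks relative to $\Pi^\circ$ gives
$$\langle A,\Delta\rangle=2\langle\Pi^\circ A\Pi^\circ_\perp,\Delta\rangle+\langle N^\circ(A),M\rangle.\tag{5}$$

For $\Pi^\circ=\Pi^*$, write $N^*$ for $N^\circ$ and set
$$\zeta^*:=\tfrac12(\lambda_r+\lambda_{r+1}),\qquad H^*:=(2\Pi^*-I)(\Sigma-\zeta^*I)\succeq\tfrac\delta2I .$$
Then $N^*(\Sigma-\zeta^*I)=-H^*$. Since $\operatorname{tr}\Delta=0$, we obtain
$$\langle\Sigma,\Delta\rangle\le-\tfrac\delta2h,\qquad N^*(S-\zeta^*I)+H^*=N^*(W).\tag{6}$$

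Finally, for any $P$, put $E:=P-\Pi^\circ$ and $B:=\Pi-P$. By (1), $M-M_P(\Pi)=B^\top E+E^\top B+E^\top E$. Summing over rows and applying Cauchy–Schwarz shows that $\|B^\top E\|_1\le\|B\|_{1,2}\|E\|_{1,2}$. Therefore
$$\|M\|_1\le\|M_P(\Pi)\|_1+\|B\|_{1,2}^2+2\|E\|_{1,2}^2,\qquad\|M_P(\Pi^\circ)\|_1\le\|E\|_{1,2}^2.\tag{7}$$

## Appendix B: Proof of Main Results

### A. Proof of Proposition 1

The Moreau envelope $g^\eta$ of a finite convex function $g$ has a $1/\eta$-Lipschitz gradient. It satisfies $0\le g(X)-g^\eta(X)\le\eta\|\Xi\|_F^2/2$ for every $\Xi\in\partial g(X)$.

The matrices $\Pi$, $P$ and $Q$ have Frobenius norm at most $\sqrt r$. At the arguments occurring in (2), the functions $\|\Lambda\odot\cdot\|_1$, $\lambda\|\cdot\|_1$ and $2\lambda\|\cdot\|_{1,2}^2$ thus have subgradients of norm at most $\Gamma_1=\lambda d\sqrt r$, $\Gamma_2=\lambda d$ and $\Gamma_3=8\lambda d\sqrt r$. Smoothing them with $\eta_j=\varepsilon/(3\Gamma_j^2)$ changes the objective on $\mathcal F$ by at most $\varepsilon/2$.

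The linear part of $M_P$ has norm at most $3\sqrt r$, so the smoothed gradient has Lipschitz constant at most $L_0=222\lambda^2d^2r/\varepsilon$. After $T$ accelerated steps, the optimality gap is at most $2L_0\operatorname{diam}(\mathcal F)^2/T^2$ [19, Theorem 4.4]. Since $\operatorname{diam}(\mathcal F)^2\le2r$, this is at most $\varepsilon/2$ for $T\ge43\lambda dr/\varepsilon$. ∎

### B. Technical Lemmata

**Lemma 7.** *Let Assumption 1 hold. Fix $A\in\mathbb R^{d\times p}$, $B\in\mathbb R^{d\times q}$ and $t\ge0$, and let $y=(p+q+t)/n$. With probability at least $1-2e^{-t}$,*
$$\|A^\top WB\|_2\lesssim\|\Sigma^{1/2}A\|_2\,\|\Sigma^{1/2}B\|_2\,(\sqrt y+y).$$

**Lemma 8.** *Let Assumption 1 hold. For a fixed set $\mathcal E$ and $t\in[1,n]$, with probability at least $1-e^{-t}$,*
$$\|(\Pi^*W\Pi^*_\perp)_{\mathcal E}\|_F^2\lesssim\sigma^2(\nu(\mathcal E)+rt)/n.$$

**Lemma 9.** *For all matrices $Q$ and $A$,*
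$$\|\mathcal T_m(Q)-A\|_{1,2}^2\le2\|A-\mathcal T_m(A)\|_{1,2}^2+10m\|Q-A\|_F^2.$$

### C. Proof of Theorem 3

The condition $m\ge1$ implies $n\ge\log d$. Apply Lemma 7, with deviation parameter $\log(3d^4)$, to every entry of the three matrices $\Pi^*W\Pi^*$, $\Pi^*_\perp W\Pi^*_\perp$ and $G=\Pi^*W\Pi^*_\perp$. We have
$$\|\Sigma^{1/2}\Pi^*e_i\|_2\le\sqrt{\lambda_1}\,a_i,\qquad\|\Sigma^{1/2}\Pi^*_\perp e_j\|_2\le\sqrt{\lambda_{r+1}}.$$
By a union bound and (6), $\Pi^*$ is admissible with probability at least $1-2/d^2$ when $C_0$ is large.

Iterating Lemma 2 from $\|\widetilde\Pi^0-\Pi^*\|_F^2=r$ gives
$$\|\widetilde\Pi^K-\Pi^*\|_F^2\le\frac{64}{\delta^2}\|G_{\mathcal A}\|_F^2+\frac52R_{\rm weak}+\frac{96\lambda}\delta R_{\rm tail}+\frac{8\varepsilon}\delta+2^{-K}r .$$
The set $\mathcal A$ is deterministic, so Lemma 8 and the choices of $\varepsilon$ and $K$ yield (4).

If $k\le m$, then $R_{\rm tail}=0$. Under Assumption 2, $\mathcal A=\mathcal S^*$ and $R_{\rm weak}=0$, which proves (a). In general $R_{\rm weak}\le\tau^2\nu^*$, which proves (b). ∎

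### D. Proof of Theorem 4

Use $J=2$ in case (a). In both cases put $\rho^2:=\sigma^2\log J/(4\delta^2n)$, so that $\rho^2\le1/(4k)$. We construct projectors $\Pi_\omega=\sum_{b=1}^ru_bu_b^\top$ indexed by $\omega\in\{1,\dots,J\}^p$. The $u_b$ are non-negative unit vectors, and different values of $b$ use disjoint sets of coordinates.

For (a), group the coordinates of each $\mathcal B_b$ into pairs. On each pair, let $u_b$ take the two values
$$\sqrt{1/|\mathcal B_b|-\rho^2/8}\pm\rho/\sqrt8,$$
in an order chosen by one coordinate of $\omega$. An unpaired coordinate gets the value $|\mathcal B_b|^{-1/2}$. All these values are at least $1/(2\sqrt k)$, and $p=\sum_b\lfloor|\mathcal B_b|/2\rfloor\ge\nu^*/3$.

For (b), give each $b$ one anchor coordinate and $k-1$ groups of $J$ coordinates. In each group, one coordinate of $\omega$ selects the position of a single entry $\rho/\sqrt2$. The anchor has value $\sqrt{1-(k-1)\rho^2/2}$. Here $p=r(k-1)$, and on the support $|\Pi_{ij}|/\sqrt{\Pi_{ii}}\ge\rho/\sqrt2$, as required.

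In both cases $\sum_b\|u_b-u_b'\|_2^2=\rho^2d_H(\omega,\omega')$, where $d_H$ is the Hamming distance. For unit vectors, $\|uu^\top-vv^\top\|_F^2=(1+u^\top v)\|u-v\|_2^2$. Hence
$$\rho^2d_H(\omega,\omega')\le\|\Pi_\omega-\Pi_{\omega'}\|_F^2\le2\rho^2d_H(\omega,\omega').$$
The Kullback–Leibler divergence between the two sample distributions equals $\frac{n\delta^2}{4\sigma^2}\|\Pi_\omega-\Pi_{\omega'}\|_F^2$. It is at most $\frac18\log J$ when $d_H=1$.

Draw $\omega$ uniformly, and let $\Pi_{\hat\omega}$ be a member of the family nearest to $\widehat\Pi$. Condition on all coordinates of $\omega$ except one. For $J\ge3$, Fano's inequality shows that this coordinate is misidentified with probability at least $1-\frac18-\frac{\log2}{\log3}>\frac15$. For $J=2$, Pinsker's inequality also gives probability at least $\frac15$. Thus $\mathbb E\,d_H(\hat\omega,\omega)\ge p/5$. Since $d_H\le p$, we have $d_H(\hat\omega,\omega)\ge p/10$ with probability at least $1/9$. On that event,
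$$\|\widehat\Pi-\Pi_\omega\|_F^2\ge\tfrac14\|\Pi_{\hat\omega}-\Pi_\omega\|_F^2\ge p\rho^2/40 .$$
The same probability bound then holds for some fixed $\omega$. ∎

### E. Proof of Theorem 5

We show that $\widehat\Pi_O$ is admissible and that its statistical terms in Lemma 2 vanish. Let $\eta:=C'(\lambda_1/\delta)\sqrt{\log d/n}$ with $C'$ large. The condition $k\le m$ gives $k\tau\le1/122$. For $C_1\ge20C'$, it follows that
$$20\sqrt{r_0}\,\lambda_1\eta\le\lambda=\mu,\qquad8\sqrt{r_0}\,\eta\le\tau,\qquad12k\eta\le1.\tag{8}$$

*Concentration.* Complete the blocks to a partition of $\{1,\dots,d\}$ by adding singletons. Let $S_0,\Sigma_0,W_0,H_0$ be the block-diagonal parts of $S,\Sigma,W,H^*$. Then $\Sigma_0$ commutes with $\Pi^*$, and $H_0=(2\Pi^*-I)(\Sigma_0-\zeta^*I)\succeq\frac\delta2I$. The equation $H_0X+XH_0=B$ has the unique solution
$$\mathcal J(B)=\int_0^\infty e^{-zH_0}Be^{-zH_0}\,dz,\qquad\|\mathcal J(B)\|_2\le\|B\|_2/\delta .$$
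Put $Y:=\mathcal J(\Pi^*W_0\Pi^*_\perp)$.

Choose an orthonormal basis $U=[u_1,\dots,u_r]$ of the range of $\Pi^*$ with each column supported in one block. Let $\mathcal V$ consist of the vectors $e_j$, $\Pi^*_\perp e_j$ and $u_a$, together with their images under $\Sigma$. Let $D_b$ be the coordinate projection onto block $b$. Then $v^\top Yw$ is a centered average of independent copies of
$$\int_0^\infty\sum_b\langle x,D_b\Pi^*e^{-zH_0}v\rangle\,\langle x,D_b\Pi^*_\perp e^{-zH_0}w\rangle\,dz .$$
By the triangle and Cauchy–Schwarz inequalities, this variable has sub-exponential norm $\lesssim(\lambda_1/\delta)\|v\|_2\|w\|_2$. Apply Bernstein's inequality, Lemma 7 and a union bound over $O(d^2)$ events. With probability at least $1-2/d^2$, for all $b,b'$ and all $v,w\in\mathcal V$,
$$\|D_bWD_{b'}\|_2\le\sqrt k\,\delta\eta,\quad|v^\top Ww|\le\delta\eta\|v\|_2\|w\|_2,\quad|v^\top Yw|\le\eta\|v\|_2\|w\|_2.\tag{9}$$
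We work on this event.

*Expansion of the oracle.* Let $\Pi^\circ$ be the spectral projector of $S_0$ for the interval $(\zeta^*,\infty)$. Since $\|W_0\|_2\le\delta/4$, Weyl's inequality shows that each block of $\Pi^\circ$ has the same rank as the corresponding block of $\Pi^*$. So $\Pi^\circ$ is supported in $\mathcal S^*$ and uniquely maximizes $\langle S_0,\cdot\rangle$ over $\mathcal F$. Hence $\Pi^\circ=\widehat\Pi_O$. By the Davis–Kahan theorem, $\Delta:=\Pi^\circ-\Pi^*$ satisfies $\|\Delta\|_2\le2\|W_0\|_2/\delta\le2\sqrt k\,\eta$.

Let $X:=\Pi^*\Delta\Pi^*_\perp$. The relation $S_0\Pi^\circ=\Pi^\circ S_0$ gives
$$H_0X+XH_0=\Pi^*W_0\Pi^*_\perp+\Pi^*(\Delta W_0-W_0\Delta)\Pi^*_\perp,$$
so $\|X-Y\|_2\le4k\eta^2$. By (1), $N^*(\Delta)=\Delta^2$, so the two diagonal blocks of $\Delta$ relative to $\Pi^*$ also have norm at most $4k\eta^2$. Thus $\|\Delta-Y-Y^\top\|_2\le12k\eta^2\le\eta$, and
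$$|v^\top\Delta w|\le3\eta\|v\|_2\|w\|_2\qquad(v,w\in\mathcal V).\tag{10}$$

The matrix $U^\circ:=\Pi^\circ U(I-U^\top\Delta^2U)^{-1/2}$ is an orthonormal basis of the range of $\Pi^\circ$. Its columns are $u_a^\circ=u_a+\Delta u_a+g_a$ with $\|g_a\|_2\le\eta$, and all three terms are supported in the block of $u_a$.

*Signal strength.* By (10), each row of $U^\circ-U$ has norm at most $4\sqrt{r_0}\,\eta\le\tau/2$. For $(i,j)\in\mathcal S^*$, let $\bar a:=\max\{\Pi^*_{ii},\Pi^*_{jj}\}^{1/2}$. The signal condition gives $|\Pi^*_{ij}|\ge4\tau\bar a$, and on the diagonal it gives $\bar a\ge4\tau$. Therefore
$$|\Pi^\circ_{ij}|\ge4\tau\bar a-\tau\bar a-\tau^2/4\ge2\tau\bar a\ge\tau\sqrt{\Pi^\circ_{ii}} .$$
For $\Pi^\circ$ we thus have $\mathcal A=\mathcal S^*$ and $R_{\rm weak}=R_{\rm tail}=0$. Moreover $G_{\mathcal A}=\Pi^\circ S_0\Pi^\circ_\perp=0$.

*Admissibility.* Expand
$$(u_a^\circ)^\top S\Pi^\circ_\perp e_j=(u_a+\Delta u_a+g_a)^\top(\Sigma+W)(\Pi^*_\perp e_j-\Delta e_j).$$
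Each vector here lies in a single block, and $\|D_bSD_{b'}\|_2\le2\lambda_1$. By (9) and (10), the terms are bounded in magnitude as follows.

- The term $u_a^\top S\Pi^*_\perp e_j=u_a^\top W\Pi^*_\perp e_j$ is at most $\delta\eta$.
- The two terms with $\Sigma$ and one $\Delta$ total at most $6\lambda_1\eta$.
- The two terms with $W$ and one $\Delta$ total at most $4k\delta\eta^2$.
- The term with two factors $\Delta$ is at most $8k\lambda_1\eta^2$.
- The term $g_a^\top S\Pi^\circ_\perp e_j$ is at most $2\lambda_1\eta$.

The sum is at most $10\lambda_1\eta$. Each row of $U^\circ$ has at most $r_0$ non-zero entries, so (8) gives
$$|G_{ij}|\le10\sqrt{r_0}\,\lambda_1\eta\sqrt{\Pi^\circ_{ii}}\le\tfrac\mu2\sqrt{\Pi^\circ_{ii}} .$$

With $A:=S-\zeta^*I$, identity (6) gives $N^\circ(A)+H^*=N^*(W)-\Delta A-A\Delta$. The entries of $N^*(W)=\Pi^*_\perp W+W\Pi^*_\perp-W$ are at most $3\delta\eta$ in magnitude. Those of $\Delta A$ are at most $6\lambda_1\eta+2k\delta\eta^2\le7\lambda_1\eta$. The total is at most $17\lambda_1\eta\le\lambda$. Hence (3) holds, and iterating Lemma 2 completes the proof. ∎

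### F. Proof of Proposition 6

Take $\Omega:=\{\|W\|_{\max}\le\lambda/2\}$, which has the stated probability by Lemma 7. Put $V:=W_{\mathcal S^*}$, $\Delta:=\bar\Pi^\ell-\Pi^*$ and $D:=\bar\Pi^{\ell-1}-\Pi^*$. Define $M$ and $h$ as in Appendix A.

If $|D_{ij}|\le c\lambda$, then $\Lambda_{ij}=0$ for $(i,j)\in\mathcal S^*$ and $\Lambda_{ij}\ge\lambda/2$ otherwise. On $\Omega$ we therefore always have $\Lambda_{ij}\le|D_{ij}|/c$ on $\mathcal S^*$, and $|W_{ij}|-\Lambda_{ij}\le|D_{ij}|/c$ off $\mathcal S^*$. Comparing objective values with $\Pi^*$ and using (6) gives
$$\tfrac\delta2h\le\langle V,\Delta\rangle+\tfrac\delta3\|D\|_F\sqrt h+\varepsilon .$$
The map $N^*$ does not increase Schatten norms, and $0\preceq M\preceq I$. Thus (5) and Hölder's inequality give
$$\langle V,\Delta\rangle\le2\|\Pi^*V\|_F\sqrt h+(\operatorname{tr}V^4)^{1/4}h^{3/4}.$$
By Young's inequality,
$$\|\Delta\|_F^2\le h\le\tfrac23\|D\|_F^2+C\Big(\frac{\|\Pi^*V\|_F^2}{\delta^2}+\frac{\operatorname{tr}V^4}{\delta^4}+\frac\varepsilon\delta\Big).\tag{11}$$

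It remains to bound two expectations. Let $E_j$ be the coordinate projection onto the support of column $j$ of $\Pi^*$, and let $u_1,\dots,u_r$ be an orthonormal basis of the range of $\Pi^*$. Then
$$\mathbb E\|\Pi^*V\|_F^2=\sum_{j,a}\mathbb E(u_a^\top E_jWe_j)^2\lesssim\frac{\lambda_1^2}n\sum_{j,a}\|E_ju_a\|_2^2=\frac{\lambda_1^2\nu^*}n .$$

Next, $V$ is an average of independent copies of $Z:=X-\mathbb EX$, where $X:=(xx^\top)_{\mathcal S^*}$. Expanding the fourth power and using $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$ gives
$$\mathbb E\operatorname{tr}V^4\le3n^{-2}\operatorname{tr}\big[(\mathbb EZ^2)^2\big]+16n^{-3}\,\mathbb E\operatorname{tr}X^4 .$$
For every $v$,
$$v^\top(\mathbb EZ^2)v\le\mathbb E\|Xv\|_2^2=\sum_j\mathbb E\big[\langle x,e_j\rangle^2\langle x,E_jv\rangle^2\big]\lesssim\lambda_1^2\sum_ik_iv_i^2 .$$
Hence $\operatorname{tr}[(\mathbb EZ^2)^2]\lesssim\lambda_1^4\sum_ik_i^2$. The graph $\mathcal S^*$ has at most $k\sum_ik_i^2$ closed walks of length four, and each contributes $O(\lambda_1^4)$ to $\mathbb E\operatorname{tr}X^4$.

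The signal condition gives $\Pi^*_{ii}\ge k_ic^2\lambda^2\ge k_i\lambda_1^2/(n\delta^2)$. So $k\le n$ and $\sum_ik_i^2\le n\delta^2\nu^*/\lambda_1^2$. Consequently $\mathbb E\operatorname{tr}V^4\lesssim\lambda_1^2\delta^2\nu^*/n$. Iterating (11) and taking expectations proves the claim. ∎

## Appendix C: Proofs of Technical Lemmata

*Proof of Lemma 2.* Use the notation of Appendix A with $\Pi=\widetilde\Pi^\ell$. Put
$$D:=\widetilde\Pi^{\ell-1}-\Pi^\circ,\qquad y:=\|P-\Pi^\circ\|_{1,2},\qquad z:=\|\Pi-P\|_{1,2}.$$
Apply (5) to $S-\zeta I$. By (3), $\operatorname{tr}\Delta=0$ and $M\succeq0$,
$$\langle S,\Delta\rangle\le2\langle G,\Delta\rangle-\tfrac\delta2h+\lambda\|M\|_1 .$$
Compare the values of (2) at $\Pi$ and $\Pi^\circ$, and use (7). The terms $\lambda\|M_P(\Pi)\|_1$ cancel, leaving
$$\tfrac\delta2h\le2\langle G,\Delta\rangle+\sum_{i,j}\Lambda_{ij}(|\Pi^\circ_{ij}|-|\Pi_{ij}|)+5\lambda y^2-\lambda z^2+\varepsilon.\tag{12}$$

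We first replace $\Lambda$ by the ideal weights $\Lambda^\circ_{ij}:=(\mu a_i-\gamma|\Pi^\circ_{ij}|)_+$. Since $a_i=\|\Pi^\circ_{i\cdot}\|_2$, we have $|\Lambda_{ij}-\Lambda^\circ_{ij}|\le\mu\|D_{i\cdot}\|_2+\gamma|D_{ij}|$. Using $\|\Delta\|_{1,2}\le y+z$ and $\mu\le\lambda$, the replacement costs at most
$$\mu\|D\|_F(y+z)+\gamma\|D\|_F\sqrt h\le\lambda(y^2+z^2)+\tfrac{\lambda+\gamma}2\|D\|_F^2+\tfrac\gamma2h.\tag{13}$$

We next bound $\phi_{ij}:=2G_{ij}\Delta_{ij}+\Lambda^\circ_{ij}(|\Pi^\circ_{ij}|-|\Pi_{ij}|)$. On $\mathcal A$ the ideal weight vanishes, so
$$\phi_{ij}\le\tfrac8\delta G_{ij}^2+\tfrac\delta8\Delta_{ij}^2.$$
Off $\mathcal A$ we have $\Lambda^\circ_{ij}=\mu a_i-\gamma|\Pi^\circ_{ij}|\ge0$. Since $2|G_{ij}|\le\mu a_i$ and $|\Pi^\circ_{ij}|-|\Pi_{ij}|\le2|\Pi^\circ_{ij}|-|\Delta_{ij}|$,
$$\phi_{ij}\le2\mu a_i|\Pi^\circ_{ij}|+\gamma|\Pi^\circ_{ij}||\Delta_{ij}|\le\tfrac52\mu a_i|\Pi^\circ_{ij}|+\tfrac\gamma2\Delta_{ij}^2 .$$
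Summing over all entries gives
$$\sum_{i,j}\phi_{ij}\le\tfrac8\delta\|G_{\mathcal A}\|_F^2+\tfrac52\gamma R_{\rm weak}+\tfrac\delta8h.\tag{14}$$

Combining (12)–(14) with $\gamma\le\delta/8$ yields
$$\tfrac\delta4h\le\tfrac8\delta\|G_{\mathcal A}\|_F^2+\tfrac52\gamma R_{\rm weak}+6\lambda y^2+\tfrac{\lambda+\gamma}2\|D\|_F^2+\varepsilon .$$
By Lemma 9, $6\lambda y^2\le12\lambda R_{\rm tail}+60m\lambda\|D\|_F^2$. The total coefficient of $\|D\|_F^2$ is then at most $61m\lambda+\gamma/2\le\gamma\le\delta/8$. Multiplying by $4/\delta$ and using $\|\Delta\|_F^2\le h$ finishes the proof. ∎

*Proof of Lemma 7.* For unit vectors $u$ and $v$, the product $\langle x,Au\rangle\langle x,Bv\rangle$ has sub-exponential norm $\lesssim\|\Sigma^{1/2}A\|_2\|\Sigma^{1/2}B\|_2$ [22, Lemma 2.7.7]. By Bernstein's inequality [22, Theorem 2.8.1], its centered average is at most a constant times this norm times $\sqrt{z/n}+z/n$, except with probability $2e^{-z}$. Take $1/4$-nets of the two unit spheres, with at most $9^{p+q}$ pairs in total, and put $z=t+(p+q)\log9$. The operator norm is at most twice the maximum over these pairs. ∎

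*Proof of Lemma 8.* Let $G=\Pi^*W\Pi^*_\perp$, and let $\mathcal E_i$ be row $i$ of $\mathcal E$. Split $\mathcal E_i$ into at most $1+|\mathcal E_i|/n$ sets $\mathcal I$, each of size at most $n$. Integrating the tail bound of Lemma 7, and using $|\mathcal I|+t\le2n$, gives
$$\big(\mathbb E\|G_{i,\mathcal I}\|_2^{2t}\big)^{1/t}\lesssim\sigma^2\Pi^*_{ii}(|\mathcal I|+t)/n .$$
By Minkowski's inequality in $L^t$ and $t\le n$,
$$\big(\mathbb E\|G_{\mathcal E}\|_F^{2t}\big)^{1/t}\lesssim\frac{\sigma^2}n\sum_i\Pi^*_{ii}(2|\mathcal E_i|+t)\lesssim\frac{\sigma^2(\nu(\mathcal E)+rt)}n .$$
Markov's inequality at $e$ times this bound gives failure probability at most $e^{-t}$. ∎

*Proof of Lemma 9.* The claim is immediate if $m\ge d$. Otherwise, let $q$ and $v$ be corresponding rows of $Q$ and $A$. Let $J$ index the $m$ entries of $q$ kept by $\mathcal T_m$, and let $I$ index those of $v$. Since $\|q_{I\setminus J}\|_1\le\|q_{J\setminus I}\|_1$,
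$$\|v_{J^c}\|_1=\|v_{I^c}\|_1+\|v_{I\setminus J}\|_1-\|v_{J\setminus I}\|_1\le\|v_{I^c}\|_1+\|(q-v)_{I\triangle J}\|_1 .$$
Add $\|(q-v)_J\|_1$ to both sides. The entries of $|q-v|$ then have weight $2$ on $J\setminus I$ and weight $1$ on $I$, so the squared weights sum to at most $5m$. By Cauchy–Schwarz,
$$\|q_J-v\|_1\le\|v_{I^c}\|_1+\sqrt{5m}\,\|q-v\|_2 .$$
Squaring and summing over rows proves the lemma. ∎
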